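# Certifying Distributional Robustness by Chaining from Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha, Namkoong, Volpi and Duchi certify a model's worst-case loss over a Wasserstein ball using a penalized loss computed on the training data. We give a short, self-contained proof of this certificate, uniformly over models, radii and penalties. We approximate each penalized loss by an increasing sequence of functions. The increments are nonnegative, so the only concentration estimate we need follows from $e^{-x}\le 1-x+x^2/2$. We use no strong duality, symmetrization or bounded differences inequality. The original error term needs two corrections, and we show by example that neither can be avoided. We also reprove the accompanying convergence guarantee for adversarial training, with the same constants and without an envelope theorem.

## 1 Introduction

Consider a model $\theta\in\Theta$ with loss $\ell(\theta;z)$, fitted to independent observations $Z_1,\dots,Z_n\sim P_0$ with empirical distribution $\widehat P_n$. At test time an adversary may move a point $z_0$ to $z$ at cost $c(z,z_0)$, subject to an average budget $\rho$. We want to bound the resulting loss using only the sample. Sinha, Namkoong, Volpi and Duchi [14] do so through the robust surrogate

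$$
\phi_\gamma(\theta;z_0):=\sup_{z\in\mathcal Z}\{\ell(\theta;z)-\gamma c(z,z_0)\}. \tag{1}
$$

Their main result, the certificate of robustness [14, Theorem 3], says that for bounded losses, with high probability,

$$
\sup_{P:\,W_c(P,P_0)\le\rho}\mathbb E_P[\ell(\theta;Z)]\le\gamma\rho+\mathbb E_{\widehat P_n}[\phi_\gamma(\theta;Z)]+O(1/\sqrt n)
$$

for all $\theta$, $\rho\ge0$ and $\gamma\ge0$ at once. Here $W_c$ is the optimal transport cost.

Their proof rests on four results: Wasserstein strong duality, the bounded differences inequality, Rademacher symmetrization and Dudley's entropy bound. They derive the first from infinite-dimensional Lagrange duality and measurable selection. Their concentration argument treats one value of $\gamma$, so uniformity in the penalty requires further work.

Our proof invokes none of these results and covers all penalties. The certificate needs only to rule out an empirical mean falling far *below* its expectation. For a nonnegative function, such deviations are sub-Gaussian at the scale of the function's $L^2$ norm. We therefore write each surrogate as a sum of nonnegative increments with geometrically decreasing $L^2$ norms. Few increments are needed, because the surrogate is nonexpansive in the loss and monotone in $\gamma$. The inequalities of Jensen and Markov finish the argument.

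The error term printed in [14] is false for small $\gamma$, and separately for confidence levels near zero. Theorem 3 below corrects it without adding hypotheses. It implies the printed bound for all $\gamma\ge\sqrt M$, where $M$ bounds the loss, at every confidence level of at least $1/2$. Section 3.1 gives the counterexamples.

The whole proof of the certificate is in Sections A.1, A.2 and A.4. Independently, Section 2.1 treats the optimization guarantee of [14]. Our Theorems 2 and 3 carry the same numbers as their counterparts there.

**Distributionally robust optimization.** Blanchet and Murthy [2] and Gao and Kleywegt [6] prove strong duality for Wasserstein balls, and Zhang, Yang and Gao [16] give a short proof. We need only weak duality and Everett's observation [5] that a maximizer of a Lagrangian is optimal for the budget it spends.

The closest statistical results handle the penalty in other ways. Lee and Raginsky [9, Theorem 1] cover all $\gamma$, at the price of replacing $\gamma\rho$ by $(\gamma+1)\rho$ and adding a term of order $\sqrt{\log(\gamma+1)/n}$. Le and Malick [8] work on a compact space and bound the relevant penalties away from zero using nonsmooth analysis. Birrell and Shen [1] obtain two-sided bounds by covering the surrogates in the supremum norm, assuming a Lipschitz loss and a cost that is bounded where it is finite. Nonexpansiveness of the surrogate is standard in this literature; see [1].

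**Chaining and bracketing.** The entropy integral is due to Dudley [4]. Chaining with $L^2$ brackets ordinarily uses Bernstein's inequality and adaptive truncation, as in Ossiander [12]. Massart and Nédélec [10] avoid truncation by working with $L^1$ brackets.

We borrow the lower-tail estimate for nonnegative variables from Maurer [11]. Discretizing a monotone family by its means comes from the classical proof of the Glivenko–Cantelli theorem. Combining exponential moments across scales by convexity is also a known device, used for example by Spokoiny [15]. Our contribution is to join these ingredients by taking running maxima of lower brackets, which makes both truncation and symmetrization unnecessary. We know of no earlier use of this step for the certificate, although it may be folklore elsewhere.

## 2 Proposed approach

We start from an elementary estimate. For bounded measurable $v$, write

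$$
\nu(v):=\sqrt n\,\big(\mathbb E_{P_0}[v]-\mathbb E_{\widehat P_n}[v]\big),\qquad \|v\|:=\mathbb E_{P_0}[v^2]^{1/2}.
$$

Suppose $v\ge0$ and $\lambda\ge0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $1+y\le e^y$,

$$
\mathbb E\,e^{-\lambda v(Z_i)/\sqrt n}\le\exp\Big(-\frac{\lambda\,\mathbb E_{P_0}[v]}{\sqrt n}+\frac{\lambda^2\|v\|^2}{2n}\Big).
$$

Multiplying over the independent observations gives

$$
\mathbb E\,e^{\lambda\nu(v)}\le e^{\lambda^2\|v\|^2/2}. \tag{2}
$$

The supremum of $v$ does not appear in (2). As a result, approximation from below in $L^2(P_0)$ suffices for a uniform bound.

**Lemma 1.** *Let $\mathcal H$ be a nonempty class of measurable functions $\mathcal Z\to[0,1]$, and let $G_1,G_2,\dots$ be finite sets of measurable functions. Suppose that for each $h\in\mathcal H$ and $k\ge1$, some $g\in G_k$ satisfies $g\le h$ and $\|h-g\|\le3\cdot2^{-k}$. Then for every $t>0$, with probability at least $1-e^{-t}$,*

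$$
\nu(h)\le6\sqrt2\,\Big(\sqrt t+2\sum_{k\ge1}2^{-k}\sqrt{\log|G_k|}\Big)\quad\text{for all }h\in\mathcal H.
$$

The proof is in Section A.1.

**Transport costs and weak duality.** Let $\mathcal Z\subset\mathbb R^m$, and let $c:\mathcal Z\times\mathcal Z\to[0,\infty]$ satisfy $c(z,z)=0$. We use the convention $0\cdot\infty=0$. Define $W_c(P,Q)$ as the infimum of $\mathbb E[c(Z,Z')]$ over couplings with $Z\sim P$ and $Z'\sim Q$. As the statement of the certificate requires, we take $c$, $\ell(\theta;\cdot)$ and $\phi_\gamma(\theta;\cdot)$ to be measurable. For continuous $c$, the surrogate is automatically lower semicontinuous.

Whenever the supremum (1) at each $z_0=Z_i$ is attained, say at $Z_i^\star$, we follow [14] and define

$$
P_n^\star:=\frac1n\sum_{i=1}^n\delta_{Z_i^\star},\qquad\widehat\rho_n(\theta):=W_c(P_n^\star,\widehat P_n).
$$

**Proposition 1.** *Let $\ell(\theta;\cdot)$ be bounded. For every distribution $Q$ and all $\rho,\gamma\ge0$,*

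$$
\sup_{P:\,W_c(P,Q)\le\rho}\mathbb E_P[\ell(\theta;Z)]\le\gamma\rho+\mathbb E_Q[\phi_\gamma(\theta;Z)]. \tag{3}
$$

*Equality holds when $Q=\widehat P_n$ and $\rho=\widehat\rho_n(\theta)$.*

The proof is in Section A.2.

### 2.1 Stochastic gradient descent on the surrogate

The training procedure of [14] minimizes $F(\theta):=\mathbb E_{P_0}[\phi_\gamma(\theta;Z)]$ over $\Theta=\mathbb R^d$. At step $j$ it draws a fresh $z^j\sim P_0$ and finds a point $\widehat z^j$ maximizing $\ell(\theta^j;z)-\gamma c(z,z^j)$ to within $\epsilon$ in value. It then sets

$$
\theta^{j+1}=\theta^j-\alpha\nabla_\theta\ell(\theta^j;\widehat z^j).
$$

The following two assumptions are used only for Theorem 2.

**Assumption A.** *The set $\mathcal Z$ is closed and convex. The cost is finite, continuous and $1$-strongly convex in its first argument with respect to $\|\cdot\|_2$.*

**Assumption B.** *In Euclidean norms, $\nabla_\theta\ell$ is $L_{\theta\theta}$-Lipschitz in $\theta$ and $L_{\theta z}$-Lipschitz in $z$. Likewise, $\nabla_z\ell$ is $L_{z\theta}$-Lipschitz in $\theta$ and $L_{zz}$-Lipschitz in $z$.*

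**Theorem 2.** *Under Assumptions A and B, let $\mu:=\gamma-L_{zz}>0$ and $L_\phi:=L_{\theta\theta}+L_{\theta z}L_{z\theta}/\mu$. Suppose that $F$ is finite, that $F(\theta^0)-\inf F\le\Delta_F$, and that $\mathbb E\|\nabla_\theta\phi_\gamma(\theta;Z)-\nabla F(\theta)\|_2^2\le\sigma^2$ for all $\theta$. If $T\ge L_\phi\Delta_F/\sigma^2$ and $\alpha=\sqrt{\Delta_F/(L_\phi T\sigma^2)}$, then*

$$
\frac1T\sum_{j=0}^{T-1}\mathbb E\|\nabla F(\theta^j)\|_2^2\le4\sigma\sqrt{\frac{L_\phi\Delta_F}{T}}+\frac{4L_{\theta z}^2}{\mu}\,\epsilon.
$$

The proof, which also shows that these gradients exist, is in Section A.3. The argument in [14] first shows that the inner maximizer is Lipschitz in $\theta$ and then applies an envelope theorem. We replace both steps by completing one square, a use of quadratic growth familiar from perturbation analysis [3]. The remaining descent calculation follows Ghadimi and Lan [7], as it does in [14].

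## 3 Certificate of robustness

Suppose $|\ell|\le M$ with $M>0$, and let $\mathcal F:=\{\ell(\theta;\cdot):\theta\in\Theta\}$. Let $N(\delta)$ be the smallest number of supremum-norm balls of radius $M\delta$ that cover $\mathcal F$. Define

$$
J:=\int_0^1\sqrt{\log N(\delta)}\,d\delta,\qquad\epsilon_n(t):=\frac{17M}{\sqrt n}\big(4J+\sqrt t+4\big). \tag{4}
$$

**Theorem 3.** *Let $|\ell|\le M$ and $t>0$. With probability at least $1-e^{-t}$, all $\theta\in\Theta$, $\rho\ge0$ and $\gamma\ge0$ satisfy*

$$
\sup_{P:\,W_c(P,P_0)\le\rho}\mathbb E_P[\ell(\theta;Z)]\le\gamma\rho+\mathbb E_{\widehat P_n}[\phi_\gamma(\theta;Z)]+\epsilon_n(t). \tag{5}
$$

*On the same event, whenever $\widehat\rho_n(\theta)$ is defined,*

$$
\begin{aligned}
\sup_{P:\,W_c(P,P_0)\le\widehat\rho_n(\theta)}\mathbb E_P[\ell(\theta;Z)]
&\le\gamma\widehat\rho_n(\theta)+\mathbb E_{\widehat P_n}[\phi_\gamma(\theta;Z)]+\epsilon_n(t)\\
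&=\sup_{P:\,W_c(P,\widehat P_n)\le\widehat\rho_n(\theta)}\mathbb E_P[\ell(\theta;Z)]+\epsilon_n(t).
\end{aligned} \tag{6}
$$

*If a single $\gamma$ is fixed in advance, the final summand $4$ in (4) may be omitted.*

The proof is in Section A.4.

### 3.1 The form of the error term

For $t\ge\log2$, definition (4) gives

$$
\epsilon_n(t)\le68\,\frac{MJ}{\sqrt n}+100\,M\sqrt{\frac tn}. \tag{7}
$$

For a fixed $\gamma$, the right side of (7) is a valid error term for every $t>0$. The term printed in [14, Theorem 3] is

$$
b_1\,\frac{\gamma\sqrt M\,J}{\sqrt n}+b_2\,M\sqrt{\frac tn}, \tag{8}
$$

with unspecified numerical constants $b_1,b_2$. Thus (7) recovers (8) for $\gamma\ge\sqrt M$ and removes its growth in $\gamma$.

There are two differences. We have $M$ in place of $\gamma\sqrt M$, and our uniform error does not vanish as $t\to0$. The following examples show that (8) fails in both respects, whatever the constants. Both use $c(z,z_0)=(z-z_0)^2$ and $M=1$.

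**Example 1** (Small penalties). Let $\psi:\mathbb R\to[0,1]$ be smooth and supported in $(-\frac12,\frac12)$, with $\psi(0)=1$. Given $\gamma>0$, choose $R>0$ with $\sup|\psi''|\le\gamma R^2$. Let $P_0$ be uniform on $\{R,2R,\dots,2nR\}\subset\mathcal Z=\mathbb R$, and set

$$
\ell(\theta;z)=\sum_{j=1}^{2n}\theta_j\,\psi(z/R-j),\qquad\theta\in\{0,1\}^{2n}.
$$

Then $J\le\sqrt{2n\log2}$. The loss has zero derivative at each atom and second derivative at most $\gamma$ everywhere, so $\phi_\gamma=\ell$ at the atoms.

Let $\theta$ indicate the atoms missing from the sample. Its empirical surrogate loss is $0$, and its population loss is at least $1/2$. At $\rho=0$, the error term (8) would therefore give

$$
\tfrac12\le b_1\gamma\sqrt{2\log2}+b_2\sqrt{t/n}.
$$

For small $\gamma$ and large $n$, this fails on every sample. ◇

**Example 2** (Small confidence levels). Take $\mathcal Z=\{0,1,3\}$ and a single loss with $\ell(0)=1$, $\ell(1)=0$ and $\ell(3)=1/2$, so that $J=0$. Let $P_0$ be uniform on $\{1,3\}$, and let $n=1$.

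If $Z_1=1$, choose $\gamma=1$ and $\rho=0$. Then $\gamma\rho+\phi_\gamma(Z_1)=0$, while the population loss is $1/4$.

If $Z_1=3$, choose $\gamma=1/18$ and $\rho=1/2$. Then $\gamma\rho+\phi_\gamma(Z_1)=19/36$, while moving the atom at $1$ to $0$ is feasible and gives loss $3/4$.

A certificate that is uniform in $\gamma$ thus needs an error of at least $2/9$ on every sample. The term (8) equals $b_2\sqrt t$, which is smaller than $2/9$ for small $t$. ◇

## 4 Discussion and future work

Our concentration argument uses three properties of the surrogate: it is bounded, nonexpansive in the loss, and monotone in the penalty. It therefore needs no smoothness or compactness, and it allows infinite costs, such as those that forbid changing a label.

The argument controls only the direction of deviation that a certificate requires, and we have not optimized its constants. It also retains the supremum-norm covering numbers of [14], which can be very large for neural networks. It would be useful to construct smaller families $G_k$ directly for such models, since Lemma 1 asks only that the lower approximations be accurate in $L^2(P_0)$.

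## A Proofs

### A.1 Proof of Lemma 1

Let $A_k:=\sum_{j\le k}\sqrt{2\log|G_j|}$. Exchanging the order of summation gives

$$
\sum_{k\ge1}2^{-k}A_k=2\sum_{j\ge1}2^{-j}\sqrt{2\log|G_j|}, \tag{9}
$$

and we may assume this is finite.

For each $h\in\mathcal H$, choose $g_k\in G_k$ as in the hypothesis, and set

$$
u_0:=0,\qquad u_k:=\max\{u_{k-1},g_k\},\qquad v_k:=\frac{2^k}{6}(u_k-u_{k-1}).
$$

For all $k\ge0$ we have $0\le u_k\le h$ and $\|h-u_k\|\le3\cdot2^{-k}$. Since $0\le u_k-u_{k-1}\le h-u_{k-1}$, it follows that $v_k\ge0$ and $\|v_k\|\le1$.

The function $v_k$ is determined by $g_1,\dots,g_k$. As $h$ varies, there are thus at most $\prod_{j\le k}|G_j|\le e^{A_k^2/2}$ possibilities for it. Let $Y_k$ be the largest value of $\nu(v_k)$ among them.

The limit $u:=\lim_k u_k$ lies below $h$ and has the same $P_0$-mean. By monotone convergence,

$$
\nu(h)\le\nu(u)=6\sum_{k\ge1}2^{-k}\nu(v_k)\le6\sum_{k\ge1}2^{-k}Y_k. \tag{10}
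$$

Both series converge absolutely, because $6\sum_k2^{-k}v_k\le1$ and $\nu(v_k)\le Y_k\le\sqrt n$.

Put $s:=\sqrt{2t}$. Jensen's inequality and (2), applied with $\lambda=s+A_k$, give

$$
\mathbb E\,e^{sY_k}\le\big(\mathbb E\,e^{\lambda Y_k}\big)^{s/\lambda}\le\exp\Big(\frac s2\Big(\frac{A_k^2}{\lambda}+\lambda\Big)\Big)\le e^{sA_k+s^2/2}.
$$

The second step bounds a maximum of exponentials by their sum, and the third uses $A_k\le\lambda$.

Let $S:=\sum_{k\ge1}2^{-k}(Y_k-A_k)$. The weights $2^{-k}$ sum to one, so convexity yields $\mathbb E\,e^{sS}\le e^{s^2/2}$. By Markov's inequality, $\mathbb P(S>s)\le e^{-s^2/2}=e^{-t}$. On the event $S\le s$, relations (9) and (10) give the claim for every $h$. ∎

### A.2 Proof of Proposition 1

By (1), we have $\ell(\theta;z)\le\gamma c(z,z_0)+\phi_\gamma(\theta;z_0)$. Integrate against a coupling of $P$ and $Q$, and take the infimum over couplings. This proves (3).

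For the equality, suppress $\theta$. Coupling each $Z_i^\star$ with $Z_i$ shows that $\widehat\rho_n\le\frac1n\sum_ic(Z_i^\star,Z_i)$. Hence

$$
\mathbb E_{P_n^\star}[\ell]\le\sup_{P:\,W_c(P,\widehat P_n)\le\widehat\rho_n}\mathbb E_P[\ell]\le\gamma\widehat\rho_n+\mathbb E_{\widehat P_n}[\phi_\gamma]\le\frac1n\sum_{i=1}^n\big(\gamma c(Z_i^\star,Z_i)+\phi_\gamma(Z_i)\big)=\mathbb E_{P_n^\star}[\ell].
$$

The two ends agree, so equality holds throughout. ∎

### A.3 Proof of Theorem 2

Fix $\theta$ and $z_0$, and let $f(\theta,z):=\ell(\theta;z)-\gamma c(z,z_0)$. This function is continuous and $\mu$-strongly concave in $z$ on a closed convex set. It therefore has a maximizer $z^\star$, and

$$
f(\theta,z)-f(\theta,z^\star)\le-\tfrac\mu2r^2,\qquad r:=\|z-z^\star\|_2. \tag{11}
$$

Replacing $\theta$ by $\theta+w$, with $z^\star$ held fixed, changes the left side by

$$
D:=\ell(\theta+w;z)-\ell(\theta;z)-\ell(\theta+w;z^\star)+\ell(\theta;z^\star).
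$$

Integrating along the segment in $\theta$ gives $|D|\le L_{\theta z}r\|w\|_2$. Integrating along the segment in $z$ gives $|D|\le L_{z\theta}r\|w\|_2$. Therefore

$$
0\le\phi_\gamma(\theta+w;z_0)-f(\theta+w,z^\star)\le\sup_{r\ge0}\Big\{\sqrt{L_{\theta z}L_{z\theta}}\,r\|w\|_2-\frac\mu2r^2\Big\}=\frac{L_{\theta z}L_{z\theta}}{2\mu}\|w\|_2^2.
$$

Expanding $f(\cdot,z^\star)$ to first order, with error at most $L_{\theta\theta}\|w\|_2^2/2$, we obtain

$$
\big|\phi_\gamma(\theta+w;z_0)-\phi_\gamma(\theta;z_0)-\langle\nabla_\theta\ell(\theta;z^\star),w\rangle\big|\le\tfrac12L_\phi\|w\|_2^2. \tag{12}
$$

Thus $\nabla_\theta\phi_\gamma(\theta;z_0)=\nabla_\theta\ell(\theta;z^\star)$. Because $F$ is finite, (12) shows that this gradient is $P_0$-integrable. Averaging (12) gives the same quadratic bound for $F$, with $\nabla F=\mathbb E_{P_0}[\nabla_\theta\phi_\gamma]$.

Now condition on the history before step $j$. Write $a:=\nabla F(\theta^j)$ and $\nabla_\theta\ell(\theta^j;\widehat z^j)=a+\xi$. By (11), the point $\widehat z^j$ is within $\sqrt{2\epsilon/\mu}$ of the exact maximizer. So

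$$
\|a+\xi-\nabla_\theta\phi_\gamma(\theta^j;z^j)\|_2^2\le\eta:=2L_{\theta z}^2\epsilon/\mu,
$$

which gives $\|\mathbb E\xi\|_2^2\le\eta$ and $\mathbb E\|\xi\|_2^2\le2\sigma^2+2\eta$. The condition on $T$ ensures that $\beta:=\alpha L_\phi\le1$. The quadratic bound for $F$ then yields

$$
\begin{aligned}
\frac{\mathbb EF(\theta^{j+1})-F(\theta^j)}\alpha
&\le-\Big(1-\frac\beta2\Big)\|a\|_2^2-(1-\beta)\langle a,\mathbb E\xi\rangle+\frac\beta2\,\mathbb E\|\xi\|_2^2\\
&\le-\frac12\|a\|_2^2+\eta+\beta\sigma^2,
\end{aligned}
$$

where we used $-\langle a,\mathbb E\xi\rangle\le(\|a\|_2^2+\eta)/2$. Taking full expectations and telescoping,

$$
\frac1T\sum_{j=0}^{T-1}\mathbb E\|\nabla F(\theta^j)\|_2^2\le\frac{2\Delta_F}{\alpha T}+2\alpha L_\phi\sigma^2+2\eta.
$$

For the stated $\alpha$, this is the desired bound. ∎

### A.4 Proof of Theorem 3

We may assume $J<\infty$. Let $\Gamma=[0,\infty)$, or $\Gamma=\{\gamma\}$ for the last assertion of the theorem. We apply Lemma 1 to the functions

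$$
h_{\theta,\gamma}:=\frac{\phi_\gamma(\theta;\cdot)+M}{2M},\qquad\theta\in\Theta,\ \gamma\in\Gamma.
$$

They take values in $[0,1]$, since $\ell(\theta;\cdot)\le\phi_\gamma(\theta;\cdot)\le M$. They are pointwise nonincreasing in $\gamma$, since $c\ge0$.

Fix $k\ge1$ and put $\delta:=2^{-k}$. Take a minimal cover of $\mathcal F$ by balls of radius $M\delta$, and choose one loss $\ell(\theta';\cdot)$ in each ball. Every loss is uniformly within $2M\delta$ of one of these $N(\delta)$ representatives. Taking the supremum in (1) preserves this bound, so each $\theta$ has a representative $\theta'$ with

$$
|h_{\theta,\gamma}-h_{\theta',\gamma}|\le\delta\quad\text{for all }\gamma. \tag{13}
$$

Partition $[0,1]$ into $4^k$ intervals of length $\delta^2$. For each representative $\theta'$, group the penalties $\gamma\in\Gamma$ by the interval containing $\mathbb E_{P_0}[h_{\theta',\gamma}]$. For each nonempty group $I$, set $\underline h:=\inf_{\gamma\in I}h_{\theta',\gamma}$.

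By monotonicity, $\underline h$ is the limit of a nonincreasing sequence of functions $h_{\theta',\gamma}$ with $\gamma\in I$. It is therefore measurable, and its mean lies in the closure of the group's interval. For $\gamma\in I$, the difference $h_{\theta',\gamma}-\underline h$ takes values in $[0,1]$, so

$$
\|h_{\theta',\gamma}-\underline h\|^2\le\mathbb E_{P_0}[h_{\theta',\gamma}-\underline h]\le\delta^2. \tag{14}
$$

Let $G_k$ consist of all the functions $\underline h-\delta$. By (13) and (14), every $h_{\theta,\gamma}$ lies above some $g\in G_k$ with $\|h_{\theta,\gamma}-g\|\le3\delta$. Moreover $|G_k|\le4^kN(2^{-k})$, so

$$
\sum_{k\ge1}2^{-k}\sqrt{\log|G_k|}\le\sum_{k\ge1}2^{-k}\sqrt{\log N(2^{-k})}+\sum_{k\ge1}2^{-k}\sqrt{k\log4}\le2J+2.
$$

For the first sum we used $N(\cdot)\ge N(2^{-k})$ on $[2^{-k-1},2^{-k}]$. The second is at most $\sqrt{2\log4}<2$ by Jensen's inequality. If $\Gamma$ is a singleton, each representative has only one group, and the second sum is absent.

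Lemma 1 now shows that, with probability at least $1-e^{-t}$, all $\theta\in\Theta$ and $\gamma\in\Gamma$ satisfy

$$
\mathbb E_{P_0}[\phi_\gamma(\theta;Z)]-\mathbb E_{\widehat P_n}[\phi_\gamma(\theta;Z)]=\frac{2M}{\sqrt n}\,\nu(h_{\theta,\gamma})\le\frac{12\sqrt2\,M}{\sqrt n}\big(\sqrt t+4J+4\big)\le\epsilon_n(t),
$$

with the final $4$ omitted when $\Gamma$ is a singleton. Combining this with (3) for $Q=P_0$ proves (5) for every $\rho$. Taking $\rho=\widehat\rho_n(\theta)$ and using the equality case of Proposition 1 proves (6). ∎
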